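# Las Vegas versus determinism on data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether coin tosses can save much space for a multi-pass streaming algorithm that is never allowed to err. For every fixed $\epsilon>0$ we construct a total Boolean function of an ordered stream of $n$ bits that a two-pass Las Vegas algorithm computes in $O(\log n)$ space. Every deterministic algorithm for it with $P$ passes and space $S$ has $PS=\Omega(n^{1/2-\epsilon})$. Such a gap is known to be impossible in one pass. We also show that the usual reduction from communication complexity cannot give an exponent above $1/2$.

## 1 Overview

We compare Las Vegas and deterministic algorithms in the data stream model of Henzinger, Raghavan and Rajagopalan [HRR98]. For total functions, the two have essentially the same power in one pass, and they are quadratically related in two-party communication. We show that with two passes they can be exponentially far apart.

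### 1.1 Motivation

The paper [HRR98] separates one pass from two, and Monte Carlo algorithms from Las Vegas algorithms. Its exponential saving from randomness comes from a fingerprint, which may accept an inconsistent database. It gives no separation between Las Vegas and deterministic algorithms. Must an algorithm risk a wrong answer in order to gain much from its coins?

There are good reasons to expect so. A one-pass Las Vegas algorithm with workspace $S$ can be made deterministic with workspace $O(S+\log n)$ [HS01, KM99]. With more passes, cut the stream anywhere and give the two pieces to two players. If a total function has a $P$-pass Las Vegas algorithm with workspace $S$, the players can compute it deterministically with $O((PS)^2)$ bits [AUY83]. So a reduction with a single cut, the kind used in [HRR98], can exhibit at most a quadratic gap.

### 1.2 Scope of the present work

We consider total functions $f:\{0,1\}^n\to\{0,1\}$, so every stream is legal and has exactly one correct answer. Our separating function is built for the purpose, and its value depends on the order of the stream.

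The idea is to use many cuts. We split the stream into roughly $L$ segments of roughly $L$ bits and deal them alternately to two players. Deterministically, the players need about $L^2$ bits. A Las Vegas protocol needs about $L$, which is only a quadratic saving. But a streaming algorithm pays for communication *per cut*. If the Las Vegas protocol spreads its bits evenly and remembers little, the costs per cut are about $\log L$ and $L$.

### 1.3 Definitions

An algorithm with $P$ *passes* and *workspace* $S\ge1$ reads the input $P$ times and keeps an $S$-bit state between consecutive bits. Its output is a function of the last state. A randomized algorithm tosses fresh coins and must store any that it wants to reuse. Transitions may depend arbitrarily on $n$, the pass and the position. The algorithms of Theorems 1 and 2 do not need this freedom and are uniform.

A *Las Vegas* algorithm outputs either $f(x)$ or "?". On every input it *fails*, that is, outputs "?", with probability at most $1/2$. A *Monte Carlo* algorithm outputs $f(x)$ with probability at least $2/3$. Logarithms are binary, and implied constants may depend on $\epsilon$.

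### 1.4 Related previous work

Mehlhorn and Schmidt [MS82] and Fürer [Für87] showed that the quadratic bound of [AUY83] is essentially attained in two-party communication. Exponential gaps over deterministic algorithms are known when error is allowed [AK96, HRR98], and for search problems with many correct answers [Sto23]. An exponential Las Vegas gap is known for the number of states of sweeping automata [KKM07], but there the number of passes is not charged. We know of no earlier superpolynomial Las Vegas gap for a total Boolean function when both passes and space are charged.

Our proof borrows three main ideas.

- The array in Lemma 5, its adversary, and the distinction between light and heavy rows adapt the back-pointer function of Ambainis et al. [ABB+17], which builds on [GPW15]. Their algorithm revisits its input and keeps a long list of candidates. We need a version that moves left to right and reads one bit per column, so that it can be composed with itself in small memory.
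- We make a partial function total by the cheat sheet method of Aaronson, Ben-David and Kothari [ABK16]; see [An+16, WW26] for its use in communication. A table with one cheat sheet per address would be too long for our exponent. We replace it by polynomials, which suffice because a streaming algorithm learns little about each one.
- We pass from queries to communication by the lifting theorem of [CFK+21], applied to an elimination problem in the sense of [ABG+01].

Dividing a communication bound by the number of alternations is a standard technique [AM88].

### 1.5 Our main results

**Theorem 1** *For every $\epsilon>0$ there are explicit total functions $f_n:\{0,1\}^n\to\{0,1\}$ such that:*

*(a) A two-pass Las Vegas algorithm computes $f_n$ with workspace $O(\log n)$ and failure probability at most $1/n$.*

*(b) Every deterministic algorithm for $f_n$ with $P$ passes and workspace $S$ has $PS=\Omega(n^{1/2-\epsilon})$, even if each pass may run in either direction.*

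In [HRR98] a Las Vegas algorithm always answers, and its workspace may be random. Part (a) also gives such an algorithm, with two passes and expected workspace $O(\log n)$.

That paper also asks how much can be saved by choosing the physical layout of the data. A gap remains if the deterministic algorithm chooses the layout in advance.

**Theorem 2** *For every $\epsilon>0$ there are explicit total functions $g_n$ that satisfy Theorem 1(a) in the natural order of their $n$ bits, while for every fixed order of the bits, deterministic algorithms need $PS=\Omega(n^{1/4-\epsilon})$.*

In the language of branching programs, $g_n$ has zero-error 2-OBDDs of polynomial size, but its deterministic $k$-OBDDs have size $2^{\Omega(n^{1/4-\epsilon}/k)}$. Theorems 1 and 2 are proved in Sections 3 and 4.

Two simpler results, proved in Section 5, mark the limits of the separation.

**Theorem 3** *Let a total function $f$ have a Las Vegas algorithm with $P$ passes and workspace $S$. Cut the input into $k$ consecutive segments, held by $k$ players who share a blackboard. They can compute $f$ deterministically with $O((kPS)^2)$ bits.*

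The usual reduction turns a deterministic algorithm with parameters $P',S'$ into a protocol with $kP'S'$ bits. Since $n$ bits always suffice, the lower bound on $P'S'$ that it yields is at most
$$\min\{n/k,\ O(k(PS)^2)\}=O(PS\sqrt n).$$
This remains true if a player holds several segments. So the exponent in Theorem 1 is the best that this reduction can give.

**Theorem 4** *Let a total function $f$ have a Las Vegas algorithm with $P$ passes and workspace $S$, and a one-pass Monte Carlo algorithm with workspace $S_1$. Then $f$ has a (nonuniform) deterministic one-pass algorithm with workspace $O(S_1(PS)^2)$.*

Thus no total problem that fingerprinting solves in one pass and logarithmic space can exhibit the gap of Theorem 1.

## 2 Two lower bounds from communication complexity

We use the following published results.

**Lifting.** Let $\mathcal S$ be a search problem on $N$-bit inputs whose deterministic decision trees need depth $D$. Give Alice $\alpha_1,\dots,\alpha_N\in\{0,1\}^b$ and Bob $\alpha'_1,\dots,\alpha'_N\in\{0,1\}^b$. They must solve $\mathcal S$ on the input whose $i$th bit is $\langle\alpha_i,\alpha'_i\rangle\bmod2$. There is an absolute constant $\gamma$ such that, for $b\ge\gamma\log N$, every deterministic protocol uses $\Omega(Db)$ bits. This is Theorem 1.2 of [CFK+21] for the inner product, whose discrepancy is at most $2^{-b/2}$.

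**Bit-vector probing.** Alice has $m$ bits and Bob has an index. If one message from Alice lets Bob find the indexed bit with probability at least $2/3$, the message has $\Omega(m)$ bits [KNR99].

## 3 One bit per column versus many queries

In this section we build a partial function that is hard for decision trees, but can be evaluated without error by reading one bit from each column of its input.

A *board* is a 0/1 array $z$ with $L$ rows and $W$ columns. A *track* is a sequence $(i_1,\beta_1),\dots,(i_W,\beta_W)$ of rows and bits. The board *follows* the track if $z[i_t,t]=\beta_t$ for all $t$. A *contest* consists of two sets of tracks, the 0-tracks and the 1-tracks, such that no board follows one of each. A board has *value* $v$ if it follows a $v$-track. It may have no value.

We measure a contest in three ways.

- It has *hardness* $D$ if an adversary can answer any sequence of fewer than $D$ adaptive bit queries so that the answers remain consistent with a board of each value.
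- A *scout* is a randomized procedure that visits the columns in order. Before each column it chooses a row, and it sees only that bit. It outputs 0, 1 or "?", and never outputs $1-v$ on a board of value $v$. The contest has *failure* $\delta$ if its scout outputs "?" with probability at most $\delta$ on every board, including boards with no value.
- It has *memory* $s$ if its scout uses $s$ bits and, for each $v$, a nondeterministic machine with $s$ bits recognizes the $v$-tracks from left to right. All of these are told the current column number.

We start with a small contest whose memory does not matter.

**Lemma 5** *For $\ell=2^h-1$ with $h\ge2$, there is a contest $B$ with $\ell$ rows, $w=O(\ell\log^2\ell)$ columns, hardness $\ell^2$ and failure $1/4$.*

**Proof.** There are two teams, 0 and 1, each with players named $1,\dots,\ell$. The board is a sequence of $J=\lceil6\ln(8\ell^2)\rceil$ *matches*, each of two *rounds*. In the first round of a match team 0 defends and team 1 attacks. In the second the roles are reversed.

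A round is an array of *cells* with $\ell$ rows and $3\ell$ *slots*. A cell occupies $h$ consecutive columns and holds either a name or 0, meaning blank. Thus $w=6J\ell h$. We call a row of a round a *line*. Player $p$ of team $v$ *wins* if:

1. in every round where team $v$ defends, line $p$ is entirely blank; and
2. in every round where team $v$ attacks, there are $\ell$ cells containing $p$, one in each line and no two in the same slot.

A win is certified by at most one cell per slot, hence by at most one bit per column. The $v$-tracks are all tracks that extend such a certificate for a player of team $v$. Suppose $p$ wins for team 0 and $q$ wins for team 1. Then line $p$ of the first round is blank and contains $q$, which is impossible. So this is a contest.

*Hardness.* The adversary answers a query by revealing the whole cell. Every line starts *open*, and cells revealed in an open line are blank. As soon as $\ell$ cells of a line have been revealed, the adversary *closes* it. To do so, it writes the names $1,\dots,\ell$ in turn into unrevealed cells of the line, never putting a name in a slot where it already occurs in that round. The remaining cells become blank. This is possible because there are at least $2\ell$ unrevealed cells, of which at most $\ell-1$ hold earlier names and at most $\ell-1$ are in forbidden slots. Later queries to the line are answered from these contents.

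After fewer than $\ell^2$ queries, fewer than $\ell$ lines are closed. So for some $p$, line $p$ is open in every round. Given $v$, make line $p$ blank wherever team $v$ defends, and close all other open lines. Then player $p$ of team $v$ wins.

*The scout.* It keeps sets $R_0,R_1$, initially the full teams, and removes only players who certainly do not win. Removals take effect at the end of a match. If either set is empty, the scout ignores the remaining matches. Otherwise, in a round with defending set $X$ and attacking set $Y$, it tosses a coin.

- On heads, it reads line $p$ for a uniformly random $p\in X$. It removes from $Y$ every name absent from that line.
- On tails, it reads in each slot the cell in an independent, uniformly random line of $X$. It removes from $X$ every $p$ in whose line it saw a name.

At the end it outputs 0 if $R_1$ is empty, otherwise 1 if $R_0$ is empty, and otherwise "?". A winner is never removed, so the scout is never wrong.

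Let $\Phi=|R_0||R_1|$, and consider a match that starts with $\Phi>0$. In one of its rounds, $k=|X|\le|Y|$. Call $p\in X$ *light* if its line in this round has at most $k/2$ nonblank cells, and *heavy* otherwise. Let $\sigma$ be the fraction of $X$ that is light.

On heads, with probability $\sigma$ the chosen line is light and $Y$ is at least halved. On tails, each heavy player survives with probability at most $(1-1/k)^{k/2}<2/3$. So the match multiplies $\Phi$, in expectation, by at most
$$\frac12\Big(1-\frac\sigma2\Big)+\frac12\Big(1-\frac{1-\sigma}3\Big)\le\frac56 .$$
The scout fails only if $\Phi\ge1$ at the end, which has probability at most $\ell^2(5/6)^J\le1/8$. Approximating the uniform choices by finitely many fair coins keeps this below $1/4$. ∎

We enlarge contests in two ways.

The *repetition* $G^{(r)}$ places $r$ boards of $G$ side by side. Its $v$-tracks are the concatenations of $r$ $v$-tracks of $G$.

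The *substitution* $G\circ H$ replaces each entry of a $G$-board by a *block* that is an $H$-board. To form a $v$-track, take a $v$-track $(i_t,\beta_t)_t$ of $G$, and for each $t$ take a $\beta_t$-track of $H$ inside block $(i_t,t)$.

**Lemma 6** *Let $G$ have $L_G$ rows, $W_G$ columns, hardness $D_G$, failure $\delta_G$ and memory $s_G$, and similarly for $H$. Then $G^{(r)}$ and $G\circ H$ are contests with these parameters:*

| | rows | columns | hardness | failure | memory |
|---|---|---|---|---|---|
| $G^{(r)}$ | $L_G$ | $rW_G$ | $D_G$ | $\delta_G^{\,r}$ | $s_G+O(1)$ |
| $G\circ H$ | $L_GL_H$ | $W_GW_H$ | $D_GD_H$ | $\delta_G+W_G\delta_H$ | $s_G+s_H+O(\log 2L_G)$ |

**Proof.** A board of $G^{(r)}$ has value $v$ exactly when all $r$ parts do. Run a separate adversary on each part. Run an independent scout on each part, and keep the first answer other than "?". The recognizing machine checks the parts one after another.

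For a board $z$ of $G\circ H$, call a $G$-board a *summary* of $z$ if it records the value of every block that has one. If $z$ has value $v$, so does every summary. Hence $z$ cannot have both values.

For hardness, answer the first $D_H-1$ queries to each block with its own copy of the adversary for $H$. At the next query to that block, ask the adversary for $G$ for the corresponding entry, and fix the block to a consistent board with that value. After fewer than $D_GD_H$ queries, fewer than $D_G$ blocks are fixed. For either $v$, some $G$-board of value $v$ agrees with the fixed blocks. Each other block can still be given the value that this board prescribes.

The scout runs the scout for $G$. To read an entry, it runs the scout for $H$ on that block, and it fails if that run fails. For the analysis, toss independent coins for every block in advance. Define $z'$ by taking each block's answer, and replacing "?" by the block's value, or by 0 if it has none. Then $z'$ is a summary of $z$, independent of the coins of the outer scout. Unless an inner run fails, the output is that of the outer scout on $z'$. It is therefore never wrong. The outer scout fails on $z'$ with probability at most $\delta_G$. Each of the $W_G$ visited blocks is chosen independently of its own coins, and so adds at most $\delta_H$ to the failure probability.

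Finally, the recognizing machine guesses $(i_t,\beta_t)$ and feeds it to the machine for $G$. It then checks that the next $W_H$ entries form a $\beta_t$-track in block $(i_t,t)$. Both it and the scout store an outer state, an inner state, a row of $G$ and $O(1)$ further bits. ∎

**Lemma 7** *For every $\epsilon>0$ there is an $\ell$ such that, for all $d\ge1$ and $L=\ell^d$, there is a contest $K_d$ with $L$ rows, at most $L^{1+\epsilon}$ columns, hardness $L^2$, failure $1/2$ and memory $O(\log L)$.*

**Proof.** Take $B$ from Lemma 5 and put $r=\lceil\log4w\rceil$. Since $rw=O(\ell\log^3\ell)$, we can fix $\ell$ with $rw\le\ell^{1+\epsilon}$. Now $B$ has constant size and constant memory.

Let $K_0$ be the one-bit contest whose value is its bit. It has hardness 1 and failure 0. Put
$$K_{d+1}=(B\circ K_d)^{(r)}.$$
If $K_d$ has failure $2^{-r}$, then $K_{d+1}$ has failure $(1/4+w2^{-r})^r\le2^{-r}$. By Lemma 6, $K_d$ has $\ell^d$ rows, $(rw)^d$ columns, hardness $\ell^{2d}$ and memory $O(d)$. ∎

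## 4 Las Vegas versus deterministic

We now turn the contest into a total function. We may assume $\epsilon<1/2$. Let $L=\ell^d$ be large, and put $c=\lceil3\log L\rceil$ and $K=K_d^{(c)}$. The contest $K$ has $L$ rows, $W\le cL^{1+\epsilon}$ columns, hardness $L^2$, failure $L^{-3}$ and memory $O(\log L)$.

A *witness* that a board has value $v$ consists of a $v$-track that the board follows, together with an accepting run of the recognizing machine. We write it as one entry $(i_t,\beta_t,q_t)$ per column, where $q_t$ is the state of the machine. An entry has $u=O(\log L)$ bits.

Identify $\{0,1\}^c$ with the field $\mathbb F$ of order $2^c$, and call its elements *keys*. A *sheet* is a polynomial $p$ over $\mathbb F$ of degree at most $L$, written as $L+1$ coefficients starting with the highest. Under the key $y$, the sheet *shows* the first bit of $p(y)$.

**The function.** The stream describes $c$ boards $z_1,\dots,z_c$ of $K$, one after another and column by column. Let $b=\lceil\gamma\log(cWL)\rceil$. For column $t$ of board $j$, the stream contains, in order:

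1. $u$ sheets;
2. *Alice's segment*, consisting of strings $\alpha_1,\dots,\alpha_L\in\{0,1\}^b$;
3. *Bob's segment*, consisting of strings $\alpha'_1,\dots,\alpha'_L\in\{0,1\}^b$.

The column is defined by $z_j[i,t]=\langle\alpha_i,\alpha'_i\rangle\bmod2$.

A key $y=(y_1,\dots,y_c)$ *fits* if, for every $j$, the bits shown under $y$ by the sheets of board $j$ form a witness that $z_j$ has value $y_j$. The function is 1 if some key fits, and 0 otherwise. A fitting key must be the vector of values of the boards, so at most one key fits.

This stream has $cW\big(uc(L+1)+2Lb\big)=O(L^{2+\epsilon}\log^4L)$ bits. To define $f_n$, take the largest $L=\ell^d$ for which this length is at most $n$, and ignore the surplus bits. (For the finitely many small $n$, let $f_n=0$.) Since $\ell$ is constant,
$$L\le n=O(L^{2+\epsilon}\log^4L).\tag{1}$$

**Algorithm.** In the first pass, skip the sheets and run the scout on each board. To read row $i$ of a column, store $\alpha_i$ until $\alpha'_i$ arrives. If a scout fails, output "?". Otherwise let $y$ be the vector of the $c$ answers.

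In the second pass, test whether $y$ fits, and output the result. For each column, evaluate its $u$ sheets at $y$ by Horner's rule to obtain an entry $(i_t,\beta_t,q_t)$. Check that it is a legal step of the machine. Then read the bit in row $i_t$ and compare it with $\beta_t$. At the end of each board, check that the machine accepts.

**Proof of Theorem 1(a).** If the algorithm outputs 1, it has found a fitting key. Conversely, suppose that $y^*$ fits. Then each $z_j$ has value $y_j^*$. So unless a scout fails, $y=y^*$ and the output is 1. The algorithm is therefore never wrong.

On every input it fails with probability at most $cL^{-3}$, which is at most $1/n$ for large $L$ by (1). It stores a constant number of counters, field elements, states, witness entries and $b$-bit strings. This is $O(\log n)$ bits. ∎

To obtain an algorithm that always answers, note that failure is known after the first pass. In that event, store the whole stream during the second pass and try all keys. This adds $O(1)$ to the expected workspace.

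**Proof of Theorem 1(b).** Consider the following search problem.

*Elimination.* Given boards $z_1,\dots,z_c$, find a key $y$ such that, for some $j$, the board $z_j$ does not have value $y_j$.

A solution always exists. A decision tree for this problem needs depth at least $L^2$. Indeed, run a separate adversary on each board. After fewer than $L^2$ queries, every key can still be the vector of values. By lifting, if Alice and Bob hold their respective segments, they need $\Omega(L^2)$ bits to solve Elimination deterministically.

Take a deterministic algorithm for $f_n$, and suppose first that $PS\le L$. We derive a protocol for Elimination. The players set the surplus bits to 0. They have no sheets. Instead, for every position of a sheet, they both maintain a set $Z$ of polynomials, initially all those of degree at most $L$. They simulate the passes, in whichever direction each one runs, as follows.

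- At Alice's or Bob's segment, its owner runs the algorithm and announces the state on leaving the segment.
- At a sheet, both players know the entering state. They choose the leaving state produced by the most polynomials in $Z$, breaking ties by a fixed rule. They delete from $Z$ all polynomials that produce another state.

This takes at most $2cWPS$ bits. By induction, every choice of one polynomial from each current set leads the algorithm through the simulated states. In particular, all choices from the final sets give the same output.

Each visit to a sheet retains at least a $2^{-S}$ fraction of its set. So each final set has density at least $2^{-PS}\ge2^{-L}$. Say that $Z$ *pins* a key if all its polynomials show the same bit under that key. A uniformly random polynomial of degree at most $L$ shows independent uniform bits under any $L+1$ distinct keys. A set that pinned $L+1$ keys would thus have density at most $2^{-L-1}$. So each final set pins at most $L$ keys.

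There are $cWu$ sheets, and for large $L$,
$$cWu\cdot L=O(L^{2+\epsilon}\log^3L)<L^3\le2^c.$$
Hence some key is pinned by no set. The players output the first such key $y$.

We claim that $y$ solves Elimination. If not, every $z_j$ has value $y_j$. Since $y$ is not pinned, we can choose polynomials from the final sets that show any desired bits under $y$. First choose them to show a witness for every board. Then $f_n=1$. Next change the choice so that only the bit $\beta_1$ of the first witness is flipped. Now $y$ does not fit. No other key fits either, because the boards are unchanged, so $f_n=0$. The algorithm gives the same output on both streams, a contradiction.

It follows that $2cWPS=\Omega(L^2)$, and so
$$PS=\Omega(L^{1-\epsilon}/\log^2L).$$
This bound also holds in the remaining case $PS>L$. The theorem follows from (1), since $(1-\epsilon)/(2+\epsilon)>1/2-\epsilon$. ∎

**Proof of Theorem 2.** We use the standard device of selector bits. Let $m=\lfloor\sqrt{n/2}\rfloor$. The input is $s_1,x_1,\dots,s_{m^2},x_{m^2}$, followed by ignored bits. If exactly $m$ of the $s_i$ are 1, then $g_n$ is $f_m$ applied to the corresponding $x_i$ in order of index. Otherwise $g_n=0$.

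The Las Vegas algorithm counts the selected bits and runs three independent copies of the algorithm for $f_m$ on them. All three fail with probability at most $m^{-3}$, which is at most $1/n$ for large $n$.

Now fix any order of the input. By the Erdős–Szekeres theorem, some $m$ of the $m^2$ variables $x_i$ appear in increasing or in decreasing order of index. Select exactly these, and set all remaining bits to 0. A deterministic algorithm for $g_n$ becomes one for $f_m$ whose passes all run forward or all run backward. Theorem 1(b) gives $PS=\Omega(m^{1/2-\epsilon})=\Omega(n^{1/4-\epsilon})$. ∎

## 5 Streams versus protocols

The first proof in this section is a greedy version of the argument of [AUY83]; see [DF92] for an earlier multiparty form.

**Proof of Theorem 3.** Put $s=PS$. The *record* of a run lists the states on entering and leaving each segment in each pass. Its $i$th *part* consists of the $2s$ bits that concern segment $i$. A *$v$-record* is the record of some run, on any input, that outputs $v$.

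A content $x_i$ of segment $i$ *admits* a part if, in each pass, reading $x_i$ leads from the given entering state to the given leaving state with positive probability. Every input $x$ admits all parts of some $f(x)$-record. It never admits all parts of a $(1-f(x))$-record, since the algorithm would then err with positive probability.

Say that two $i$th parts *clash* if no $x_i$ admits both. Any 0-record and any 1-record clash in some part. Otherwise we could assemble an input that admits both, and this input is legal because $f$ is total.

The players maintain a set $U$, initially all 0-records, so $|U|\le2^{2ks}$. In each round they speak in turn. Player $i$ writes a part admitted by $x_i$ that clashes with as many records in $U$ as possible, and those records are deleted. After $2ks+1$ rounds, they output 1 exactly if $U$ is empty. The cost is $(2ks+1)\cdot2ks$ bits.

If $f(x)=0$, a 0-record admitted by $x$ is never deleted. If $f(x)=1$, fix a 1-record $\rho$ admitted by $x$, and let $U'$ be the set left at the end of a round. In that round, player $i$ could have written the $i$th part of $\rho$. So player $i$ deleted at least as many records as that part clashes with in $U'$. Every record in $U'$ clashes with some part of $\rho$, so the round deleted at least $|U'|$ records. Each round thus at least halves $U$, and $U$ ends empty. ∎

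The second proof combines standard facts about rank and shattering. It is a one-pass counterpart of the derandomization of low-rank protocols in [GL14].

**Proof of Theorem 4.** Let $M_t$ be the matrix of $f$ whose rows are indexed by the first $t$ bits and whose columns are indexed by the rest. By Theorem 3 with $k=2$, it has a deterministic protocol with $O((PS)^2)$ bits. Its real rank $r$ is therefore at most $2^{O((PS)^2)}$. Choose $r$ columns that span the others. Distinct rows differ on these columns.

Suppose the rows take all $2^m$ patterns on some $m$ columns. Then the Monte Carlo algorithm solves bit-vector probing on $m$ bits with an $S_1$-bit message, so $m=O(S_1)$. The Sauer–Shelah lemma [Sau72] says that a set of $r$-bit vectors that shatters no $m+1$ coordinates has at most $(r+1)^m$ members. So $M_t$ has at most $2^{O(S_1(PS)^2)}$ distinct rows.

The deterministic algorithm stores which of the distinct rows belongs to the prefix read so far. This row and the next bit determine the row in $M_{t+1}$. The row in $M_n$ is the answer. ∎

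## 6 Further work

We close with three questions.

1. Can the gap exceed $\sqrt n$ by a polynomial factor? Theorem 3 limits one proof method, but it does not give a deterministic streaming algorithm.
2. Is there an exponential gap for a total property of a multiset whose items arrive in adversarial order? Our Las Vegas algorithms rely on the order of the stream.
3. Does a natural graph or database query exhibit such a gap? By Theorem 4, it would have to be hard for one-pass Monte Carlo algorithms.
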